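\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_+}

\title[Does a robust dividend policy reveal ambiguity aversion?]{Does a robust dividend policy reveal ambiguity aversion?\\ A volatility dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A firm has a diffusion surplus and a positive liquidation value, and its executive has Maenhout preferences with ambiguity aversion $R$. Chen, Park and Wong proposed that the optimal dividend threshold, given by a free-boundary problem, signals $R$ to investors. We study how this threshold can depend on $R$ and find a dichotomy. If volatility is nonincreasing in the surplus, then for every drift, every continuous threshold curve on a subinterval of $(0,1)$ is strictly single-peaked. For every other volatility function, a suitable drift and liquidation value make the curve, after an affine rescaling, approximate any continuous function on a bounded range of $R$ and match it at finitely many points. If the volatility may also be chosen, positive functions need no rescaling, and the firm satisfies the assumptions of Chen, Park and Wong. A set of executives can share a positive threshold at some firm if and only if it is finite. Finally, in a signaling game with $R<1$, a nondegenerate threshold curve and a small reward for appearing confident, a separating equilibrium exists if the curve has nonzero slope and does not exist if the curve is not monotone.
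\end{abstract}

\maketitle

\section{Introduction}

The signaling theory of dividends (Bhattacharya~\cite{Bha}, John and Williams~\cite{JW}, Miller and Rock~\cite{MR}) holds that a payout tells investors something that only insiders know. Chen, Park and Wong~\cite{CPW} give a new account of what that something is. In their model the financial statements disclose the drift and volatility of the firm's surplus. The executive distrusts the drift in the manner of Maenhout~\cite{Mae}, with ambiguity aversion $R\in(0,1)$. They show that her criterion is equivalent to an Epstein--Zin~\cite{EZ} utility of the dividend stream with risk aversion $R$. Under conditions on the coefficients, they also show that she pays out all surplus above a threshold $b_R$. They conclude that the threshold displays her confidence in the reported earnings, and call this \emph{signaling confidence}.

The conclusion requires that $b_R$ determine $R$. It is proved in \cite{CPW} that $R\mapsto b_R$ is continuous, and the sensitivity of the policy is otherwise left for future research. Intuition points both ways. A less confident executive fears ruin more, which favors a larger buffer. She also expects less from retained cash, which favors a smaller one.

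Our first aim is to find out what the model implies about the curve $R\mapsto b_R$. The answer depends on one property of the volatility $\sigma$ (Theorem~\ref{thm:dich}). If $\sigma$ is nonincreasing, then every continuous threshold curve on a subinterval of $(0,1)$ is strictly single-peaked, whatever the drift. This covers the Brownian and Ornstein--Uhlenbeck models. If $\sigma'$ is positive at even one point, then every shape occurs approximately: some drift and liquidation value make an affine rescaling of the curve uniformly close to a prescribed continuous function, and equal to it at finitely many prescribed points. When $\sigma$ may be chosen as well, every positive continuous function is approximated without rescaling, by firms that satisfy the assumptions of \cite{CPW} and have constant coefficients outside a small neighborhood of ruin (Theorem~\ref{thm:univ}). Both constructions work on any bounded range of $R$.

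Our second aim is to draw the consequences for signaling. We call $R$ the executive's \emph{type}. A set of types can share a positive threshold at some firm exactly when it is finite, and any two types in $(0,1)$ do so at some Brownian firm (Theorem~\ref{thm:pool}). One might hope that executives who care about their reputation would distort their thresholds and so tell themselves apart. For types in $(0,1)$, nondegenerate thresholds and a small reputational reward, Theorem~\ref{thm:game} shows that full separation is impossible when the curve is not monotone, and possible when its slope never vanishes.

These results do not contradict the theorems of \cite{CPW}, but they show that signaling confidence does not follow from them. Under constant volatility, a threshold leaves at most two candidates for $R$. Under the full assumptions of \cite{CPW}, it can leave any finite number, and finitely many executives can be ranked by their thresholds in any order.

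Both halves of the dichotomy rest on the fact that $1-R$ is the spectral parameter of a linear equation. To build a prescribed curve, we perturb the drift just below the payout region so as to prescribe finitely many Taylor coefficients, in that parameter, of the solution of a Riccati equation. Rising volatility leaves enough slack in the constraint $v'\ge1$ on the value function for the perturbation to preserve optimality. When volatility does not rise, the same constraint yields a differential inequality that excludes local minima of the curve.

We turn to related work. Threshold policies for general diffusions go back to Shreve, Lehoczky and Gaver~\cite{SLG}, and the link between robustness and recursive utility to Maenhout~\cite{Mae} and Skiadas~\cite{Ski}. Chakraborty, Cohen and Young~\cite{CCY} prove continuity of the threshold in the ambiguity parameter for a Brownian surplus with an entropic penalty. Feng, Zhu and Siu~\cite{FZS} and Boonen, Dela Vega and Garces~\cite{BDG} solve dividend and reinsurance problems with Maenhout's penalty. In the numerical examples of \cite{BDG}, ambiguity aversion moves the barrier in both directions. Lee and Rivera~\cite{LR} find that greater uncertainty lowers the payout threshold in their liquidity model. Each of these last four papers treats a particular parametric model.

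Our approximation theorems are in the spirit of the Sonnenschein--Mantel--Debreu theorem \cite{Deb} and of Boldrin and Montrucchio~\cite{BM}. Unlike those results, they keep the family of preferences fixed and vary only the firm. Inverse problems that recover a diffusion from optimal stopping values are solved by Ekstr\"om and Hobson~\cite{EH}. The power transform, the Riccati equation and the roots $\psi^\pm$ below come from \cite{CPW}, which builds on Cohen, Hening and Sun~\cite{CHS}. The differential equation for a separating strategy is that of Mailath~\cite{Mai}.

Section~\ref{sec:model} sets up the dividend problem, Section~\ref{sec:main} states the main theorems, and Section~\ref{sec:game} treats the signaling game. Section~\ref{sec:proofs} contains the proofs, which do not use the theorems of \cite{CPW}.

\subsection{Notation and preliminaries}
Let $W$ be a one-dimensional Brownian motion with its augmented filtration, let $\Rp=[0,\infty)$, and fix a discount rate $\rho>0$. For a type $R>0$ we always write $p:=1-R$. Let $\Theta$ be the set of bounded progressively measurable processes. For $\theta\in\Theta$ put
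\[
\eta^\theta_t:=\exp\Big(\int_0^t\theta_s\,dW_s-\frac12\int_0^t\theta_s^2\,ds\Big),\qquad
\Lambda^\theta_t:=\eta^\theta_t\exp\Big(\int_0^t\frac{\theta_s^2}{2R}\,ds-\rho t\Big).
\]
On each finite horizon, $\mathbb{Q}^\theta$ is the measure with density process $\eta^\theta$.

\section{Main results}

\subsection{Robust dividends and threshold curves}\label{sec:model}
A \emph{firm} is a triple $(\mu,\sigma,\xi)$. The drift $\mu$ and the volatility $\sigma>0$ belong to $C^1(\Rp)$ and have bounded derivatives, and $\xi>0$ is the liquidation value. A dividend strategy is an adapted, right-continuous, nondecreasing process $D$ with $D_{0-}=0$. Its jumps may not exceed the current surplus, which follows
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_{0-}=x,
\]
until the ruin time $\tau:=\inf\{t\ge0:X_t=0\}$. The threshold strategy $D^b$ pays $(x-b)^+$ at time $0$ and then reflects $X$ downward at $b$. An executive of type $R$ maximizes
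\begin{equation}\label{eq:crit}
\cV(x,D;R):=\inf_{\theta\in\Theta}\E\Big[\int_{[0,\tau]}\Lambda_t^\theta\,dD_t+\xi\Lambda^\theta_\tau\mathbf 1_{\{\tau<\infty\}}\Big].
\end{equation}
The expectation is the solved form of Maenhout's recursion; see \cite[Section~3.2]{CPW}. There the kernels satisfy integrability conditions in place of boundedness. Both choices lead to the free-boundary problem below.

Define
\[
\cL v:=\frac{\sigma^2}{2}v''+\mu v'-\frac{R\sigma^2}{2}\frac{(v')^2}{v}-\rho v,\qquad
Q(\psi;x):=\rho\psi^2-\mu(x)\psi+\frac R2\sigma^2(x).
\]
Let $\psi^-(x)\le\psi^+(x)$ be the roots of $Q(\cdot\,;x)$ when they are real. The free-boundary problem asks for $b>0$ and $v\in C^2(\Rp)$ such that
\begin{equation}\label{eq:fb}
v(0)=\xi,\qquad \cL v=0,\ v'\ge1\ \text{ on }[0,b],\qquad \cL v\le0,\ v'=1\ \text{ on }[b,\infty).
\end{equation}
Since $v'(b)=1$ and $v''(b)=0$, every solution has $Q(v(b);b)=0$.

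\begin{dfn}
A solution of \eqref{eq:fb} is \emph{regular} if $v'>1$ on $[0,b)$, $\cL v<0$ on $(b,\infty)$, and $(\partial_\psi+\partial_x)Q(v(b);b)>0$. A \emph{threshold curve} on an interval $I$ of types is a continuous map $R\mapsto b_R$ such that each $b_R$ is the free boundary of a solution of \eqref{eq:fb} for type $R$. The curve is \emph{regular} if all these solutions are.
\end{dfn}

The following verification result is of the usual kind; compare \cite[Theorem~2.17]{CPW}.

\begin{pro}\label{pro:ver}
If $(v,b)$ solves \eqref{eq:fb}, then $v(x)=\sup_D\cV(x,D;R)=\cV(x,D^b;R)$ for all $x\ge0$. If the solution is regular, then $b$ is the only optimal threshold from any $x>0$, and \eqref{eq:fb} has no other solution.
\end{pro}

We record the hypothesis of \cite[Assumption~2.12]{CPW} for a type $R$. We never impose it. It appears only as a property of the firms that we construct.

\begin{as}\label{as:cpw}
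We have $\mu(0)>0$, $\mu(x)-\rho x$ is bounded above, and $\sigma$ is nondecreasing. There are $0\le\underline b<\hat b<\overline b\le\infty$ with the following properties.
\begin{enumerate}[label=\roman*.]
\item $\mu^2\ge3R\rho\sigma^2$ on $[0,\underline b]$. The first point after $\underline b$ with $\mu^2=2R\rho\sigma^2$ is $\overline b$ (infinite if there is none), and $\mu^2<2R\rho\sigma^2$ beyond it.
\item $\psi^+(x)-x$ increases on $[0,\underline b]$ and decreases on $(\underline b,\overline b)$.
\item $\sup_{x\le\overline b}\{\psi^-(x)-x\}<\xi<\psi^+(\underline b)-\underline b$.
\item The first point of $(\underline b,\overline b)$ with $\psi^+(x)-x=\xi$ is $\hat b$.
\end{enumerate}
\end{as}

According to \cite[Proposition~2.16 and Theorem~2.21]{CPW}, a firm that satisfies Assumption~\ref{as:cpw} on a closed interval $I\subset(0,1)$ has exactly one threshold curve on $I$. That is the curve to which their signaling interpretation refers.

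\subsection{Main theorems}\label{sec:main}
A \emph{target} consists of a number $\bar R>0$, a continuous function $f:[0,\bar R]\to(0,\infty)$, a finite set $F\subset(0,\bar R]$ and a tolerance $\delta>0$. A function $\tilde f$ on $(0,\bar R]$ \emph{fits the target} if
\[
|\tilde f-f|<\delta\ \text{ on }(0,\bar R]\qquad\text{and}\qquad\tilde f=f\ \text{ on }F.
\]

\begin{thm}[Volatility dichotomy]\label{thm:dich}
Fix $\rho$ and a volatility $\sigma$. Exactly one of the following cases occurs.
\begin{enumerate}[label=\roman*.]
\item $\sigma$ is nonincreasing. Then, for all $\mu$ and $\xi$, every threshold curve on an interval $I\subset(0,1)$ is strictly single-peaked:
\[
b_R>\min\{b_{R_1},b_{R_2}\}\qquad\text{whenever }R_1<R<R_2\text{ lie in }I.
\]
In particular, it takes no value more than twice.
\item $\sigma'(x_0)>0$ for some $x_0>0$. Then, for every target, there are $\mu$, $\xi$ and $\nu>0$ such that $(\mu,\sigma,\xi)$ has a regular threshold curve on $(0,\bar R]$ and $(b_R-x_0)/\nu$ fits the target. If $\sigma$ is nondecreasing and $C^2$, the firm can be chosen to satisfy Assumption~\ref{as:cpw} for all $R\in(0,\bar R]$.
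\end{enumerate}
\end{thm}

Strictly monotone curves count as single-peaked. In case ii, every ranking of finitely many types, with any ties, is the ranking of their optimal thresholds at some firm with the given volatility. If the volatility is also at our disposal, the levels can be prescribed too.

\begin{thm}[Universality]\label{thm:univ}
Fix $\rho$. For every target there is a firm with a regular threshold curve on $(0,\bar R]$ that fits the target. The firm satisfies Assumption~\ref{as:cpw} for all $R\in(0,\bar R]$, and $\mu$ and $\sigma$ are constant on $[\delta,\infty)$.
\end{thm}

The exact match cannot in general be extended to an infinite set, as the next theorem shows for constant $f$. We say that a set of types \emph{pools} at a firm if some $b>0$ is a free boundary in \eqref{eq:fb} for all of them.

\begin{thm}[Pooling]\label{thm:pool}
Fix $\rho$.
\begin{enumerate}[label=\roman*.]
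\item A subset of $(0,\infty)$ pools at some firm if and only if it is finite.
\item Any two types $R_1<R_2$ in $(0,1)$ pool at a firm with constant coefficients. This firm can be chosen to have a regular threshold curve on $(0,R_2]$ and to satisfy Assumption~\ref{as:cpw} there.
\end{enumerate}
\end{thm}

Part ii shows that the bound of two in Theorem~\ref{thm:dich}\,i is attained.

\begin{rem}
The firms in Theorems~\ref{thm:dich}\,ii and~\ref{thm:univ} have a large drift and a large liquidation value, and their thresholds vary by little compared with the value of the firm. These theorems describe the logical content of the model, not a calibration of it. The proof of Theorem~\ref{thm:dich}\,i uses $R<1$, and we make no claim about single-peakedness for larger types.
\end{rem}

\begin{rem}
One more observation identifies the type at every firm. Let $y=v(b)$ be the executive's own valuation at the moment of a payout. Then $Q(y;b)=0$ gives
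\begin{equation}\label{eq:Ry}
R=\frac{2y(\mu(b)-\rho y)}{\sigma^2(b)}.
\end{equation}
\end{rem}

\subsection{Strategic signaling}\label{sec:game}
Let $I\subset(0,1)$ be a compact interval of types on which a firm has a regular threshold curve. We show in Section~\ref{sec:pfgame} that such a curve is $C^1$. Fix $x>0$ and a compact interval $\mathcal B\subset(0,\infty)$ whose interior contains every $b_R$, and put
\[
u(b,R):=\cV(x,D^b;R).
\]
The executive knows her type and commits to a threshold $b\in\mathcal B$. Investors observe $b$ and attribute to her a type $\pi(b)\in I$. Her payoff is $u(b,R)+\omega H(\pi(b))$, where $\omega>0$, $H\in C^1(I)$ and $H'<0$. Thus she gains from appearing confident.

A \emph{separating equilibrium} is a pair of maps $\beta:I\to\mathcal B$ and $\pi:\mathcal B\to I$ such that, for every $R$, we have $\pi(\beta(R))=R$ and $\beta(R)$ maximizes the payoff of type $R$. No continuity is required of $\beta$ or $\pi$.

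\begin{thm}\label{thm:game}
In this setting the following hold for all sufficiently small $\omega>0$.
\begin{enumerate}[label=\roman*.]
\item If the threshold curve is not monotone on $I$, there is no separating equilibrium.
\item If its derivative has no zero on $I$, there is a separating equilibrium.
\end{enumerate}
\end{thm}

By Theorems~\ref{thm:dich}\,i and~\ref{thm:pool}\,ii, for every interval $I=[R_1,R_2]\subset(0,1)$ with $R_1<R_2$, case i occurs at some Brownian firm satisfying Assumption~\ref{as:cpw}.

\section{Proofs}\label{sec:proofs}

We use three elementary facts throughout. First, for $R\neq1$ a positive function $v$ solves $\cL v=0$ if and only if $h=v^p$ solves
\begin{equation}\label{eq:lin}
\tfrac12\sigma^2h''+\mu h'=p\rho h.
\end{equation}
Second, if $v,v'>0$ and $w:=v/v'$, then $\cL v=0$ is equivalent to each of
\begin{equation}\label{eq:ric}
v''=\frac{2(v')^2}{\sigma^2v}\,Q(w;x),\qquad w'=1-\frac{2Q(w;x)}{\sigma^2}.
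\end{equation}
Third, for $K,\varkappa>0$, the change of units
\begin{equation}\label{eq:scale}
(\mu,\sigma,\xi,\rho)\longmapsto\big(\varkappa K\mu(\cdot/K),\ \sqrt\varkappa\,K\sigma(\cdot/K),\ K\xi,\ \varkappa\rho\big)
\end{equation}
maps a solution $(v,b)$ of \eqref{eq:fb} to $(Kv(\cdot/K),Kb)$. It preserves regularity and Assumption~\ref{as:cpw}.

\subsection{Verification: Proof of Proposition~\ref{pro:ver}}
For a positive $C^2$ function $\phi$, put $\theta^\phi:=-R\sigma\phi'/\phi$. By It\^o's formula, for $t\le\tau$,
\begin{equation}\label{eq:ito}
\Lambda^\theta_t\phi(X_t)+\int_{[0,t]}\Lambda^\theta\,dD
=\phi(x)+\mathcal M_t+\int_0^t\Lambda_s^\theta\Big[\cL\phi+\frac{\phi}{2R}(\theta_s-\theta^\phi)^2\Big](X_s)\,ds-\mathcal K_t .
\end{equation}
Here $\mathcal M$ is a local martingale and, with $D^c$ the continuous part of $D$,
\[
\mathcal K_t=\int_0^t\Lambda_s^\theta(\phi'(X_s)-1)\,dD^c_s+\sum_{s\le t}\Lambda_s^\theta\int_{X_s}^{X_{s-}}(\phi'(y)-1)\,dy.
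\]

\begin{lem}\label{lem:eval}
Let $b>0$, and let $V\in C^2([0,b])$ be positive with $\cL V=0$, $V(0)=\xi$ and $V'(b)=1$. Then $\cV(x,D^b;R)=V(x\wedge b)+(x-b)^+$.
\end{lem}

\begin{proof}
We may assume $x\le b$. Take $\phi=V$ and $D=D^b$ in \eqref{eq:ito}, so that $\mathcal K=0$. Write $J(\theta)$ for the expectation in \eqref{eq:crit}. For $\theta=\theta^V(X)$, the left side of \eqref{eq:ito} is a nonnegative local martingale, and Fatou's lemma gives $J(\theta)\le V(x)$.

For any $\theta\in\Theta$, the stopped process $\mathcal M$ is a martingale. Hence
\[
V(x)\le J(\theta)+(\max V)\,\E[\Lambda^\theta_t\mathbf 1_{\{t<\tau\}}].
\]
Under $\mathbb Q^\theta$ the surplus stays in $[0,b]$, with bounded drift and with volatility bounded away from zero. So the conditional probability of ruin within one unit of time is at least some $c>0$, and
\[
ce^{-\rho}\,\E[\Lambda_t^\theta\mathbf 1_{\{t<\tau\}}]\le\E[\Lambda^\theta_\tau\mathbf 1_{\{t<\tau\le t+1\}}].
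\]
If $J(\theta)<\infty$, the right side tends to $0$ as $t\to\infty$, because $\xi>0$. Thus $V(x)\le J(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:ver}]
The function $\theta^v$ is bounded, since $v'$ is bounded, $v(x)\ge\xi+x$, and $\sigma$ grows at most linearly. For any $D$, take $\phi=v$ and $\theta=\theta^v(X)$ in \eqref{eq:ito}. Fatou's lemma gives
\[
\cV(x,D;R)+\E\Big[\mathcal K_\tau+\int_0^\tau\Lambda^\theta_s\,|\cL v(X_s)|\,ds\Big]\le v(x).
\]
By Lemma~\ref{lem:eval}, $D^b$ attains $v(x)$.

Now let the solution be regular, $x>0$ and $D=D^{b'}$. If $b'<b$, then with positive probability dividends are paid where $v'>1$. If $b'>b$, then with positive probability $X$ spends positive time where $\cL v<0$. In both cases $\cV(x,D^{b'};R)<v(x)$. Any other solution of \eqref{eq:fb} would give the same value function and an optimal threshold, so it equals $(v,b)$.
\end{proof}

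We will obtain regular solutions from the next lemma.

\begin{lem}\label{lem:suff}
Let $b>0$, and suppose that $\psi^\pm$ are real and $\psi^-<\xi$ on $[0,b]$. Let $w$ solve the second equation in \eqref{eq:ric} on $[0,b]$, with $0<w<\psi^+$ on $[0,b)$, $w(b)=\psi^+(b)$ and
\begin{equation}\label{eq:bc}
\int_0^b\frac{dx}{w(x)}=\log\frac{\psi^+(b)}{\xi}.
\end{equation}
Suppose also that $Q(\psi^+(b)+x-b;x)\ge c(x-b)$ for some $c>0$ and all $x>b$. Then $b$ is the free boundary of a regular solution with $v(b)=\psi^+(b)$.
\end{lem}

\begin{proof}
Put $v(x):=\xi\exp\int_0^x w^{-1}$ on $[0,b]$. Then $\cL v=0$ and $v(b)=w(b)$, so $v'(b)=1$. Moreover $v''(b)=0$ by \eqref{eq:ric}. The extension of $v$ with slope one is therefore $C^2$, and it has $\cL v=-Q(v;x)/v<0$ on $(b,\infty)$. The last hypothesis also gives $(\partial_\psi+\partial_x)Q(v(b);b)\ge c$.

At any point of $[0,b)$ where $v'\le1$ we have $\psi^-<\xi\le w<\psi^+$, and so $v''<0$ by \eqref{eq:ric}. If such a point existed, $v'$ would decrease strictly from there to $b$, contradicting $v'(b)=1$.
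\end{proof}

\subsection{Prescribing the curve: Proofs of Theorems~\ref{thm:dich}\,ii and~\ref{thm:univ}}
We prove the two statements together, as Case I and Case II respectively.

We may assume $\delta<\min f$. Write $F=\{R_1,\dots,R_n\}$, and let $l_1,\dots,l_n$ be the Lagrange polynomials of $F$. Choose a polynomial $g_0$ with $g_0=f$ on $F$ and $|g_0-f|<\delta/3$ on $[0,\bar R]$. Choose $\zeta_0>0$ with $\zeta_0\sum_i|l_i|<\delta/3$ on $[0,\bar R]$. Then
\[
\mathcal G:=\Big\{g_0+\sum_i\zeta_il_i:\ \zeta\in[-\zeta_0,\zeta_0]^n\Big\}
\]
is a compact family of polynomials that are positive on $[0,\bar R]$. Let $d\ge1$ bound their degrees.

We work in units in which the discount rate is a small number $k$, and we write the volatility as $\sqrt2\,s$. Thus $Q(\psi;x)=k\psi^2-\mu\psi+Rs^2$. Put
\[
\varepsilon:=k^d,\qquad\Delta:=k^{2d+3},\qquad y_R:=\frac{1+\sqrt{1-4Rk}}{2k}.
\]
The number $y_R$ is the value of $\psi^+$ where $\mu=s=1$. For each $g\in\mathcal G$ we construct a firm whose thresholds are $x_k+\varepsilon(g(R)+o(1))$, for a base point $x_k$. All asymptotic statements refer to $k\downarrow0$ and are uniform in $R\in(0,\bar R]$ and $g\in\mathcal G$.

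\subsubsection{Step 1: The coefficients}
We first define $s$ on $\Rp$ and a base drift $\mu^0$ on $[0,x_k]$.

\emph{Case I.} Put $K:=\sqrt{2\rho/k}/\sigma(x_0)$ and $x_k:=Kx_0$. Since $\sigma'(x_0)>0$, we can fix $m\in C^1([0,x_0])$ with $m>0$, $m'>0$, and $m=\sigma$ near $x_0$. Set
\[
s(x):=\frac{\sigma(x/K)}{\sigma(x_0)},\qquad\mu^0(x):=\big(1+s'(x_k)\big)\frac{m(x/K)}{\sigma(x_0)}.
\]
Then $\sup|s'|=O(\sqrt k)$, and $(\mu^0)'$ is bounded below by a positive multiple of $\sqrt k$.

\emph{Case II.} Put $N:=k^{-d-1}$ and $x_k:=(1-e^{-N/\sqrt k})/N$. On $[0,x_k]$ set
\[
s(x):=1-N(x_k-x),\qquad\mu^0:=(N+1)s.
\]
Extend $s$ to a $C^2$ function with $0\le s'\le N$ that is constant on $[x_k+\Delta,\infty)$.

In both cases $s(x_k)=1$ and $\mu^0(x_k)=1+s'(x_k)>1$. Introduce the coordinate
\[
z(x):=-\int_x^{x_k}\frac{dy}{s(y)}\in[-L,0],\qquad L:=-z(0).
\]
In both cases $L$ is a constant multiple of $k^{-1/2}$. Regard $M^0:=\mu^0/s-s'$ as a function of $z$. There is $c\in(0,\frac12]$, independent of small $k$, with $2c\le M^0\le1/(2c)$. Moreover
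\begin{equation}\label{eq:ek}
e_k:=k+\int_{-L}^0|M^0(z)-1|\,e^{cz/2}\,dz=o(\sqrt k).
\end{equation}
In Case II this holds because $M^0\equiv1$. In Case I we have $M^0-1=s'(x_k)-s'(x)$ for $|z|$ up to a fixed multiple of $K$. This difference is $O(\sqrt k)$ uniformly, and it is $o(\sqrt k)$ for each fixed $z$ because $\sigma'$ is continuous. Dominated convergence handles this range, and the rest of the integral is exponentially small.

Fix $\varphi_0,\dots,\varphi_{d+1}\in C_c^\infty((-2,-1))$ such that
\begin{equation}\label{eq:mom}
\int\varphi_j(z)\,z^ie^z\,dz=i!\,\mathbf 1_{\{i=j\}},\qquad 0\le i,j\le d+1,
\end{equation}
and write $\varphi_a:=\sum_ja_j\varphi_j$. Step 2 will choose a real vector $a=O(e_k)$. Define
\[
\mu:=\mu^0+s\,\varphi_a(z)\ \text{ on }[0,x_k],\qquad M:=\mu/s-s'=M^0+\varphi_a.
\]
Extend $\mu$ to a $C^1$ function, independently of $a$, as follows. On a short initial part $[x_k,x_k+\Delta']$ of $[x_k,x_k+\Delta]$, let $\mu'$ decrease linearly to $0$. After that, let $\mu$ be nonincreasing, with $\mu=1$ on $[x_k+\Delta,\infty)$. We take $\Delta'$ so small that $\mu\le\mu^0(x_k)+1$ on $[x_k,\infty)$. The estimates in Steps 1--4 do not otherwise depend on $\Delta'$.

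On $[0,x_k]$ we have $\mu'=(\mu^0)'+s'\varphi_a+\varphi_a'$. Hence, by \eqref{eq:ek}, for small $k$,
\begin{equation}\label{eq:bounds}
c\le M\le1/c,\qquad\mu'\ge k^{2/3},\qquad s|s'|\le\mu\qquad\text{on }[0,x_k].
\end{equation}
On $[0,x_k+1]$ we have $\mu\ge cs$ and $s=O(1)$. So on that interval the roots are real, and
\begin{equation}\label{eq:roots}
\psi^+\ge\frac{\mu}{2k},\qquad\psi^-\le\frac{2Rs^2}{\mu}=O(1),\qquad(\psi^+)'=\frac{\mu'\psi^+-2Rss'}{\sqrt{\mu^2-4Rks^2}}.
\end{equation}
By \eqref{eq:bounds}, the last numerator is at least $\mu(k^{-1/3}/2-2\bar R)$ on $[0,x_k]$. Therefore
\begin{equation}\label{eq:steep}
(\psi^+)'>1\quad\text{on }[0,x_k].
\end{equation}

\subsubsection{Step 2: Prescribing Taylor coefficients}
Under the substitution $w=s/(kq)$, the equation for $w$ in \eqref{eq:ric} becomes
\begin{equation}\label{eq:q}
\frac{dq}{dz}=1-Mq-\lambda q^2,\qquad\lambda=kp.
\end{equation}
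In this step we let $\lambda$ be any complex number with $|\lambda|\le c^2/8$. We also let $a$ range over a fixed small complex ball, so that $\operatorname{Re}M\ge c$. The disc $|q|\le2/c$ is forward invariant for \eqref{eq:q}, since $d|q|/dz\le1-2+\frac12$ on its boundary. It contains
\[
q_+(\lambda):=\frac{2}{1+\sqrt{1+4\lambda}},
\]
which is a stationary solution when $M\equiv1$.

Let $P_k(\lambda,a)$ be the value at $z=0$ of the solution of \eqref{eq:q} with $q(-L)=q_+(\lambda)$. Let $P(\lambda,a)$ be the same quantity with $M^0$ replaced by $1$; it does not depend on $k$. Both are holomorphic and bounded by $2/c$. If $q_1$ and $q_2$ are the two solutions, then
\[
(q_1-q_2)'=-\big(M+\lambda(q_1+q_2)\big)(q_1-q_2)-(M^0-1)q_2.
\]
The coefficient $M+\lambda(q_1+q_2)$ has real part at least $c/2$. Hence $|P_k-P|\le2e_k/c$.

We have $P(\lambda,0)=q_+(\lambda)$. Linearizing \eqref{eq:q}, and using $1+2\lambda q_+=\sqrt{1+4\lambda}$ and \eqref{eq:mom}, we obtain
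\[
\partial_{a_j}P(\lambda,0)=-q_+(\lambda)\int\varphi_j(z)\,e^{z\sqrt{1+4\lambda}}\,dz=-(2\lambda)^j+O(\lambda^{j+1}).
\]
Let $\mathcal J$ send a function of $\lambda$ to its Taylor coefficients at $0$ of orders $0,\dots,d+1$. The derivative $\mathsf A$ of $a\mapsto\mathcal JP(\cdot,a)$ at $a=0$ is thus triangular and invertible.

For $g\in\mathcal G$ define
\[
T_k(\lambda):=\Big[\frac{1+\sqrt{1+4(\lambda-k)}}{2}-k^{d+1}g\Big(1-\frac\lambda k\Big)\Big]^{-1}.
\]
Since $k^dg(1-\lambda/k)$ is a polynomial in $(\lambda,k)$, we have $T_k=q_++O(k)$ uniformly on $|\lambda|\le c^2/8$. By Cauchy's estimates, for small $k$ the map
\[
a\longmapsto a-\mathsf A^{-1}\big(\mathcal JP_k(\cdot,a)-\mathcal JT_k\big)
\]
is a $\frac12$-contraction of a fixed small real ball, and it moves the origin by $O(e_k)$. We take $a$ to be its fixed point. Then $a=O(e_k)$, and $a$ depends continuously on $g$ and does not depend on $R$.

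The function $P_k(\cdot,a)-T_k$ is uniformly bounded on the disc and vanishes to order $d+2$ at $0$. Evaluating it at $\lambda=kp$ gives
\begin{equation}\label{eq:jet}
\frac{1}{kP_k(kp,a)}=y_R-\varepsilon g(R)+O(k\varepsilon).
\end{equation}

\subsubsection{Step 3: Solving the free-boundary problem}
Set
\[
\gamma_1:=\frac{c}{2(1+\bar R)},\qquad\ell:=\frac{c\gamma_1}{4},\qquad\gamma_0:=\frac{c\ell}{4},\qquad\xi:=\frac{e^{-\ell}}{k}>\frac1{2k}.
\]
This completes the definition of the firm. Fix $R$. For $\gamma\in[\gamma_0,\gamma_1]$, let $q$ solve \eqref{eq:q} with $\lambda=kp$ and $q(-L)=\gamma/k$. The estimates below are uniform in $\gamma$.

While $0<q\le\gamma_1/k$ we have $|\lambda q|\le c/2$, and hence $1-2q/c\le q'\le1-cq/2$. So $q$ never leaves this range, and
\[
\frac\gamma k\,e^{-2(z+L)/c}\le q(z)\le\frac2c+\frac\gamma k\,e^{-c(z+L)/2}.
\]
Put $w:=s/(kq)$. Since $dx/w=kq\,dz$ and $kL\to0$,
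\begin{equation}\label{eq:int}
\frac{c\gamma}{2}-o(1)\le\int_0^{x_k}\frac{dx}{w}\le\frac{2\gamma}{c}+o(1).
\end{equation}
The difference between $q$ and the solution $q_1$ of Step 2 decays at the rate $M+\lambda(q+q_1)\ge c/4$. At $z=0$ it is therefore $O(k^{-1}e^{-cL/4})$, which is smaller than every power of $k$. By \eqref{eq:jet},
\begin{equation}\label{eq:wk}
w(x_k)=y_R-\varepsilon g(R)+O(k\varepsilon).
\end{equation}

We now continue $w$ by \eqref{eq:ric} and locate its first contact with $\psi^+$.

\emph{On $[0,x_k]$.} We have $w(0)=s(0)/\gamma<cs(0)/(2k)\le\psi^+(0)$. At a contact, \eqref{eq:ric} and \eqref{eq:steep} would give $w'=1<(\psi^+)'$, which is impossible at a first contact from below. So $w<\psi^+$ here.

\emph{On $[x_k,x_k+\Delta]$.} Here $\mu=O(k^{-d-1})$. Thus $w'=O(k^{-d-2})$ as long as $w=O(1/k)$, and $w$ changes by only $O(k\varepsilon)$. Let $C_0$ exceed by one the maximum of all $g\in\mathcal G$ on $[0,\bar R]$. In both cases
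\[
s=1+o(\varepsilon)\quad\text{on }[x_k,x_k+C_0\varepsilon].
\]
Since $\mu\ge1$, this gives $\psi^+\ge y_R-o(\varepsilon)$. By \eqref{eq:wk} and $g>0$, there is again no contact.

\emph{On $[x_k+\Delta,x_k+C_0\varepsilon]$.} Here $\mu=1$, $\psi^+=y_R+o(\varepsilon)$ and $(\psi^+)'=o(1)$. As long as $w-\psi^+=O(\varepsilon)$, we have $Q(w;x)=k(w-\psi^+)(w-\psi^-)=O(\varepsilon)$, and hence $w'=1+O(\varepsilon)$.

It follows that $w$ first meets $\psi^+$ at a point
\begin{equation}\label{eq:b}
b=x_k+\varepsilon\big(g(R)+o(1)\big).
\end{equation}
The crossing is transversal, so $b$ is continuous in $(R,g,\gamma)$.

The right side of \eqref{eq:bc} equals $\ell+o(1)$, and $\int_{x_k}^b dx/w=o(1)$. By \eqref{eq:int}, the left side of \eqref{eq:bc} is at most $\ell/2+o(1)$ for $\gamma=\gamma_0$, and at least $2\ell-o(1)$ for $\gamma=\gamma_1$. So \eqref{eq:bc} holds for some $\gamma$. Also $\psi^-<\xi$ on $[0,b]$, by \eqref{eq:roots}. Finally, on $[b,\infty)$ we have $\mu=1$ and $|s'|=O(\sqrt k)$, so for $x>b$,
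\[
Q(\psi^+(b)+x-b;x)\ge\big(2k\psi^+(b)-1\big)(x-b)+2Rs(b)\big(s(x)-s(b)\big)\ge\tfrac12(x-b).
\]
By Lemma~\ref{lem:suff}, $b$ is the free boundary of a regular solution.

\subsubsection{Step 4: Continuity and exact interpolation}
By Proposition~\ref{pro:ver}, every $\gamma$ that solves \eqref{eq:bc} gives the same $b$; call it $b_R(g)$. The set of $(R,g,\gamma)$ satisfying \eqref{eq:bc} is closed in $(0,\bar R]\times\mathcal G\times[\gamma_0,\gamma_1]$, and $\gamma$ ranges over a compact interval. Hence $b_R(g)$ is continuous in $(R,g)$. In particular, $R\mapsto b_R(g)$ is a regular threshold curve.

We return to the discount rate $\rho$ by \eqref{eq:scale} with $\varkappa=\rho/k$.

In Case I we multiply amounts of money by $1/K$, which restores the given volatility $\sigma$. With $\nu:=\varepsilon/K$, the thresholds become $x_0+\nu\tilde f(R;g)$, where $\tilde f(R;g)=g(R)+o(1)$ by \eqref{eq:b}.

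In Case II we multiply amounts of money by $1/\varepsilon$. Since $(x_k+\Delta)/\varepsilon=O(k)$, the thresholds themselves become $\tilde f(R;g)=g(R)+o(1)$, and the coefficients are constant on $[\delta,\infty)$.

In both cases $|\tilde f(\cdot\,;g)-f|<\delta$ for all $g\in\mathcal G$ once $k$ is small. For $g=g_0+\sum_i\zeta_il_i$ we have $g(R_i)=f(R_i)+\zeta_i$. So the continuous map
\[
\zeta\longmapsto\big(\zeta_i+f(R_i)-\tilde f(R_i;g)\big)_{i\le n}
\]
is uniformly $o(1)$, and for small $k$ it sends $[-\zeta_0,\zeta_0]^n$ into itself. Brouwer's theorem gives a fixed point, at which $\tilde f=f$ on $F$.

\subsubsection{Step 5: Assumption~\ref{as:cpw}}
Suppose that $s$ is nondecreasing and $C^2$, as it always is in Case II. We use the units of Steps 1--3. Lowering $\mu$ on $[x_k+1,\infty)$ only increases $Q(v;x)$, so it changes neither $v$ nor $b$. In Case I we use this freedom to make $\mu$ strictly decreasing and positive there.

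On $[x_k,x_k+\Delta']$, the second derivative of $\psi^+$ is the sum of $\mu''\psi^+/\sqrt{\mu^2-4Rks^2}$ and terms that stay bounded as $\Delta'\downarrow0$ for fixed $k$. We choose $\Delta'$ so small that it is negative for all $R\in(0,\bar R]$. Beyond this interval $\mu'\le0\le s'$, so $\psi^+$ is nonincreasing while it is real. Together with \eqref{eq:steep}, this proves condition ii for some $\underline b\in(x_k,x_k+\Delta')$.

We have $\mu^2\ge c^2s^2\ge6Rks^2$ on $[0,x_k+1]$. Beyond that interval, $\mu/s$ is strictly decreasing in Case I and constant in Case II. This gives condition i.

Next, $\psi^-=O(1)$ on $[0,x_k+1]$, and $\psi^-\le\mu/(2k)\le1/(2k)<\xi$ beyond it. Also
\[
\psi^+(\underline b)-\underline b>\psi^+(b)-b=v(b)-b>\xi.
\]
This gives condition iii. As $x\uparrow\overline b$, the function $\psi^+(x)-x$ tends either to $-\infty$ or to a limit below $1/(2k)$, which gives condition iv. Finally, $\mu$ is positive and bounded. This completes both proofs.\qed

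\subsection{Pooling sets: Proof of Theorem~\ref{thm:pool}}

\begin{proof}[Proof of i]
Every finite set pools, by Theorem~\ref{thm:univ} with $f$ constant.

Conversely, fix a firm and a number $b>0$ that is a free boundary for some type. For such a type put $y:=v(b)$. By \eqref{eq:Ry}, $R=R(y)$ and $p=p(y)$ are polynomials in $y$, and $y\in[\xi,\mu(b)/\rho]$. In particular $\mu(b)>0$.

Let $C(p)$ and $S(p)$ be the values at $0$ of the solutions of \eqref{eq:lin} with Cauchy data $(1,0)$ and $(0,1)$ at $b$. They are entire functions of $p$. For $R\ne1$, the function $h=v^p$ has Cauchy data $(y^p,py^{p-1})$ at $b$, and $h(0)=\xi^p$. Hence
\begin{equation}\label{eq:transc}
y^{R(y)}=\xi^{-p(y)}\big[y\,C(p(y))+p(y)\,S(p(y))\big].
\end{equation}
The right side is entire in $y$. The left side is analytic on $(0,\infty)$, and as $y\downarrow0$ it equals
\[
1+\frac{2\mu(b)}{\sigma^2(b)}\,y\log y+O(y).
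\]
It is therefore not differentiable at $0$, and the two sides are not identical. So \eqref{eq:transc} has finitely many roots in $[\xi,\mu(b)/\rho]$, and each root determines $R$.
\end{proof}

\begin{proof}[Proof of ii]
By \eqref{eq:scale} we may take $\mu=1$, $\sigma^2=2$ and a small discount rate $k$. Then $\psi^+=y_R$, which decreases in $R$, and $\psi^-\le2$. Let $\xi\in[1/(2k),y_{R_2})$. Assumption~\ref{as:cpw} holds for $R\in(0,R_2]$, with $\underline b=0$ and $\overline b=\infty$.

The equation for $w$ is
\[
w'=p+w-kw^2=k(w_+-w)(w-w_-),\qquad w_\pm=\frac{1\pm\sqrt{1+4kp}}{2k},
\]
and $w_-<0<y_R<w_+$. So there is a unique $w_0\in(0,y_R)$ with
\begin{equation}\label{eq:w0}
\int_{w_0}^{y_R}\frac{dw}{w(p+w-kw^2)}=\log\frac{y_R}{\xi}.
\end{equation}
Lemma~\ref{lem:suff} with $w(0)=w_0$ gives a regular solution with free boundary
\[
b_R=\int_{w_0}^{y_R}\frac{dw}{p+w-kw^2}=\frac{1}{\sqrt{1+4kp}}\log\frac{(y_R-w_-)(w_+-w_0)}{(w_0-w_-)(w_+-y_R)}.
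\]
This is continuous in $(R,\xi)$.

Take $\xi=1/(2k)$ and let $k\downarrow0$ with $R$ fixed. Then $w_-\to-p$ and $w_+-y_R\to1$. The part of the integral in \eqref{eq:w0} over $w\ge1/(2k)$ is $O(k\log(1/k))$, and dominated convergence applies to the rest. Hence $w_0$ tends to the root of $p^{-1}\log(1+p/w_0)=\log2$, and
\[
b_R=2\log\frac1k+\log\frac{1-2^{-p}}{p}+o(1).
\]
The second term is strictly increasing in $R$. So $b_{R_1}<b_{R_2}$ for some small $k$, which we now fix. As $\xi\uparrow y_{R_2}$, we have $b_{R_2}\to0$, while $b_{R_1}$ has a positive limit. Some intermediate $\xi$ gives $b_{R_1}=b_{R_2}$.
\end{proof}

\subsection{Single-peakedness: Proof of Theorem~\ref{thm:dich}\,i}
From now on $R\in(0,1)$. Subscripts $b$ and $R$ on the functions $V,Y,G,u,\chi$ and $r$ denote partial derivatives.

\begin{lem}\label{lem:G}
For every firm and every $b>0$ there is a unique function $V=V(\cdot\,;b,R)$ as in Lemma~\ref{lem:eval}. Put
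\[
Y(b,R):=V(b;b,R),\qquad G(b,R):=Q(Y(b,R);b).
\]
Then $V$, $V'$ and $G$ are smooth in $R$, and $G$ and its $R$-derivatives are $C^1$ in $(b,R)$. For fixed $x>0$,
\begin{equation}\label{eq:ub}
u_b=-\chi G,\qquad\text{with $\chi>0$ and $\chi,\chi_R$ continuous.}
\end{equation}
At a free boundary, $G=0$ and $G_b=(\partial_\psi+\partial_x)Q(v(b);b)$.
\end{lem}

\begin{proof}
Let $h_0$ and $h_1$ solve \eqref{eq:lin} with Cauchy data $(1,0)$ and $(0,1)$ at $0$. Since $p>0$, both $h_1$ and $h_1'$ are positive on $(0,\infty)$. We seek $V^p=h=\xi^ph_0+ah_1$. By the maximum principle, $h>0$ on $[0,b]$ if and only if $h(b)>0$. The condition $V'(b)=1$ reads
\[
h'(b)-p\,h(b)^{-R/p}=0.
\]
On the set of $a$ with $h(b)>0$, the left side runs from $-\infty$ to $\infty$ and has positive derivative. This gives a unique $a(b,R)$, and the implicit function theorem gives the stated smoothness. Differentiating in $b$ yields
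\[
\big(h_1'(b)+Rh_1(b)/Y\big)\,\partial_ba=-pY^{p-1}V''(b)=-\frac{2pY^{p-2}}{\sigma^2(b)}\,G.
\]
Moreover $V_b=V^Rh_1\,\partial_ba/p$ and $Y_b=1+V_b(b)$. By Lemma~\ref{lem:eval}, $u_b=V_b(x\wedge b)$, which proves \eqref{eq:ub}. At a free boundary, $V=v$ by uniqueness, so $G=0$ and $Y_b=1$.
\end{proof}

The next lemma is the key inequality.

\begin{lem}\label{lem:ode}
Let $\alpha>0$ and $\Gamma:=2\alpha+R\alpha^2$. Let $\kappa$ be continuous on $[0,T]$, with
\[
0\le\kappa(t)\le\bar\kappa(t):=(R+1/\alpha)e^{-2t}.
\]
Suppose that
\begin{equation}\label{eq:AB}
A'=(p+\kappa)A-1,\qquad B'=(p+\kappa)B-4A+2pA^2,
\end{equation}
with $A(0)=\alpha$ and $B(0)\ge2\alpha\Gamma$. Then $B\ge0$ on $[0,T]$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:key}
2A-pA^2\le\Gamma\quad\text{as long as }A>0.
\end{equation}
Let $\bar A$ solve $\bar A'=(p+\bar\kappa)\bar A-1$ with $\bar A(0)=\alpha$, and put $Z:=\bar A'$. Then $Z(0)=\alpha$ and $Z'=(p+\bar\kappa)Z-2\bar\kappa\bar A$. Let $t_*\le\infty$ be the first zero of $Z$. On $[0,t_*)$ we have $\bar A\ge\alpha$ and
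\[
(\bar A-Z)'=(\bar\kappa-R)(\bar A-Z)+(\bar\kappa+R)\bar A,\qquad(\bar A-Z)(0)=0.
\]
Hence $\bar A\ge Z$ there. Using $1-p\bar A=\bar\kappa\bar A-Z$, we obtain
\[
\big(2\bar A-p\bar A^2+Z^2\big)'=-2Z\big[\bar\kappa(\bar A-Z)+RZ\big]\le0\quad\text{on }[0,t_*).
\]
The differentiated quantity starts at $\Gamma$. So $2\bar A-p\bar A^2\le\Gamma$ up to time $t_*$.

After $t_*$, the equation for $Z$ shows that $Z<0$ while $\bar A>0$. By comparison, $A(t)\le\bar A(t)\le\bar A(t\wedge t_*)$ as long as $A>0$. So either $A(t)\le\alpha$, or $A(t)$ is a value taken by $\bar A$ by time $t_*$. In both cases \eqref{eq:key} holds.

By \eqref{eq:AB},
\[
(B-2\Gamma A)'=(p+\kappa)(B-2\Gamma A)+2(\Gamma-2A+pA^2).
\]
Thus $B\ge2\Gamma A\ge0$ up to the first zero of $A$. After that zero, $A$ stays negative. Then $-4A+2pA^2\ge0$, and $B$ stays nonnegative.
\end{proof}

\begin{lem}\label{lem:conv}
Let $\sigma$ be nonincreasing, and let $b$ be a free boundary for type $R$. If $G_R(b,R)=0$, then $G_{RR}(b,R)>0$.
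\end{lem}

\begin{proof}
Keep $b$ fixed. The function $r:=V'/V$ satisfies, for all types,
\begin{equation}\label{eq:r}
r'+\frac{2\mu}{\sigma^2}r+pr^2=\frac{2\rho}{\sigma^2},\qquad r(b)=\frac1Y,\qquad\int_0^br\,dx=\log\frac Y\xi .
\end{equation}
At the given type, $V=v$ and $r>0$. Use $t:=\log(Y/v(x))\in[0,T]$ as the variable, so that $dt=-r\,dx$ and $T=\log(Y/\xi)>0$. Put
\[
A:=\frac{r_R}{r},\qquad B:=\frac{r_{RR}}{r},\qquad\kappa:=\frac{2\rho}{\sigma^2r^2},\qquad\alpha:=-(\log Y)_R,\qquad\alpha_2:=-(\log Y)_{RR},
\]
where the $R$-derivatives are taken at fixed $x$. Differentiating \eqref{eq:r} once and twice in $R$ gives the system \eqref{eq:AB} in the variable $t$, together with
\begin{equation}\label{eq:data}
A(0)=\alpha,\qquad B(0)=\alpha^2+\alpha_2,\qquad\int_0^TA\,dt=-\alpha,\qquad\int_0^TB\,dt=-\alpha_2.
\end{equation}
If $\alpha\le0$, then $A<0$ on $(0,T]$, contradicting \eqref{eq:data}. So $\alpha>0$.

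Let $\kappa_0:=\kappa(0)=2\rho Y^2/\sigma^2(b)$. Using $G=0$ to eliminate $\mu(b)$, we find
\[
\frac{2G_R}{\sigma^2(b)}=1-\alpha(\kappa_0-R),\qquad\frac{2G_{RR}}{\sigma^2(b)}=2\kappa_0\alpha^2+(\kappa_0-R)(\alpha^2-\alpha_2).
\]
Hence $G_R=0$ gives $\kappa_0=R+1/\alpha$, and $G_{RR}$ then has the sign of $3\alpha^2+2R\alpha^3-\alpha_2$.

Since $v'\ge1$ and $\sigma(x)\ge\sigma(b)$ on $[0,b]$,
\[
\kappa=\frac{2\rho v^2}{\sigma^2(v')^2}\le\kappa_0e^{-2t}.
\]
Suppose that $G_{RR}\le0$. Then $\alpha_2\ge3\alpha^2+2R\alpha^3>0$, so $B(0)\ge2\alpha\Gamma$. Lemma~\ref{lem:ode} gives $B\ge0$, which contradicts $\int_0^TB\,dt=-\alpha_2<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}\,i]
If the claim fails, the curve has a local minimum $b_0$ at an interior point $R_0$ of $I$. By Theorem~\ref{thm:pool}\,i, $b_R>b_0$ for all $R\ne R_0$ near $R_0$. So every $b$ slightly above $b_0$ is attained at two types $R_-<R_0<R_+$, which tend to $R_0$ as $b\downarrow b_0$. They satisfy $G(b,R_\pm)=0$.

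Rolle's theorem and continuity give $G_R(b_0,R_0)=0$. By Lemma~\ref{lem:conv}, $G$ is strictly convex in $R$ near $(b_0,R_0)$. Therefore $G(b,R_0)<0$ for all $b$ slightly above $b_0$. By \eqref{eq:ub}, $u(\cdot,R_0)$ increases strictly to the right of $b_0$. This contradicts the optimality of $D^{b_0}$ in Proposition~\ref{pro:ver}.
\end{proof}

\subsection{Separating equilibria: Proof of Theorem~\ref{thm:game}}\label{sec:pfgame}
Along a regular curve, $G=0$ and $G_b>0$ by Lemma~\ref{lem:G}. So the curve is $C^1$, with derivative $\dot b_R=-G_R/G_b$. By \eqref{eq:ub},
\begin{equation}\label{eq:cross}
u_{bR}(b_R,R)=\chi\,G_b\,\dot b_R.
\end{equation}
By Proposition~\ref{pro:ver} and compactness, for each $\delta>0$ there is $c_\delta>0$ such that
\begin{equation}\label{eq:gap}
u(b,R)\le u(b_R,R)-c_\delta\qquad\text{for }R\in I,\ b\in\mathcal B,\ |b-b_R|\ge\delta.
\end{equation}

\begin{proof}[Proof of i]
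A curve that is not monotone takes a whole interval of values at least twice in the interior of $I$. By Sard's theorem, some value $b^*$ is taken at two interior types at which $\dot b\ne0$. By \eqref{eq:cross}, we can choose a compact interval $\mathcal B_0\subset\mathcal B$ around $b^*$, and disjoint compact intervals $J_1,J_2$ around these types, with the following properties. The curve is strictly monotone on each $J_i$ and maps it into the interior of $\mathcal B_0$, and $G_b>0$ and $u_{bR}\neq0$ on $\mathcal B_0\times J_i$. For $R\in J_i$, the restriction of $u(\cdot,R)$ to $\mathcal B_0$ then increases strictly up to $b_R$ and decreases strictly afterwards.

Let $(\beta,\pi)$ be a separating equilibrium. Since type $R$ could choose $b_R$,
\[
u(\beta(R),R)\ge u(b_R,R)-\omega(\max H-\min H).
\]
By \eqref{eq:gap}, $\sup_R|\beta(R)-b_R|$ tends to $0$ with $\omega$, uniformly over equilibria. In particular, $\beta(J_i)\subset\mathcal B_0$ for small $\omega$.

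We claim that $\beta$ is continuous in the interior of $J_i$. Suppose that $u_{bR}>0$ on $\mathcal B_0\times J_i$; the other case follows by reflecting the threshold axis. Let $R'<R$ lie in $J_i$. Adding the two incentive constraints shows that $\beta(R')\le\beta(R)$, and the inequality is strict because $\beta$ is injective. Since $H(R')>H(R)$, the constraint of type $R$ gives $u(\beta(R),R)>u(\beta(R'),R)$. This forces $\beta(R')<b_R$. Letting both types decrease to an interior point of $J_i$, which we again call $R$, we get
\[
\beta(R-)\le\beta(R+)\le b_R.
\]
The equilibrium payoff is the supremum of an equicontinuous family of functions of $R$, so it is continuous. Hence $u(\beta(R-),R)=u(\beta(R+),R)$. As $u(\cdot,R)$ increases strictly up to $b_R$, the two limits agree. This proves the claim.

For small $\omega$, the map $\beta$ takes values on both sides of $b^*$ in the interior of each $J_i$. It therefore takes the value $b^*$ on both $J_1$ and $J_2$, contradicting injectivity.
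\end{proof}

\begin{proof}[Proof of ii]
Write $I=[R_1,R_2]$, and assume $\dot b>0$; the other case is symmetric. By \eqref{eq:cross}, there is $\delta>0$ such that the tube $\{(b,R):R\in I,\ |b-b_R|\le\delta\}$ lies in $\mathcal B\times I$, with $u_{bR}>0$ and $G_b>0$ on it. Starting at $b=b_{R_2}$ and moving toward smaller $b$, take a solution of
\[
\pi'(b)=-\frac{u_b(b,\pi(b))}{\omega H'(\pi(b))},\qquad\pi(b_{R_2})=R_2.
\]
Consider $e(b):=b_{\pi(b)}-b$. Where $e=0$, we have $u_b=0$ and hence $e'=-1$. Where $e=\delta$, the derivative $u_b$ is bounded below by a positive constant, so $e'>0$ for small $\omega$. Thus $0<e<\delta$ as $b$ decreases from $b_{R_2}$. It follows that $\pi'>0$, and that the solution continues until $\pi=R_1$.

Let $\beta$ be the inverse of this solution. Its range contains every $b_R$. Set $\pi:=R_2$ on the rest of $\mathcal B$.

On the range of $\beta$, the payoff of type $R$ has derivative $u_b(b,R)-u_b(b,\pi(b))$. If $|b-b_R|\le\delta$, the segment from $(b,\pi(b))$ to $(b,R)$ lies in the tube, because the curve is monotone. The derivative then has the sign of $R-\pi(b)$. So $\beta(R)$ is best among the thresholds in the range of $\beta$ within distance $\delta$ of $b_R$.

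These thresholds include $b_R$, so $\beta(R)$ yields at least $u(b_R,R)+\omega H(R_2)$. No threshold outside the range of $\beta$ yields more. By \eqref{eq:gap}, for small $\omega$, neither does any threshold farther than $\delta$ from $b_R$. Hence $(\beta,\pi)$ is a separating equilibrium.
\end{proof}

\end{document}
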